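# An Exact Convergence Criterion for a Halpern-Type Method for Combined Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Saechou and Kangtunyakarn proved that a Halpern-type iteration with steps bounded away from zero converges to a common solution of two variational inequalities and finitely many equilibrium problems, provided one exists. We replace the common solution by a Kuhn–Tucker point of the weighted sum of the problems. We keep the relative weights fixed and assume that the steps $r_n$ and the ratios $\alpha_n/r_n$, where $\alpha_n$ is the anchor weight, tend to zero with bounded variation. The problem determines a convex function $\varphi$ and a curve of proximal points. The parameters determine a set $\Gamma$ of local averages of $\alpha_n/r_n^2$. We prove, for each individual problem, that the iterates converge strongly if and only if the curve is constant on $\Gamma$. Two side conditions are needed, and neither can be deleted: a common solution exists or sums of $r_n^2$ are controlled by sums of $\alpha_n$; and all solutions of the sum have multipliers or $\alpha_n=O(r_n^2)$. When the second alternative holds in both, the iterates, convergent or not, are asymptotic in norm to a Halpern proximal point sequence for $\varphi$.

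**MSC:** 47J20; 47J25; 47H05; 90C33

**Keywords:** variational inequality; equilibrium problem; Halpern iteration; inconsistent system; necessary and sufficient condition

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. A mapping $A:C\to H$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
The solution sets of the *variational inequality* for $A$ and of the *equilibrium problem* for $F:C\times C\to\mathbb R$ are
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$
We use the usual conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

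Fix bifunctions $F_1,\dots,F_N$ satisfying (A1)–(A4), two $\eta$-inverse strongly monotone mappings $A,B:C\to H$, a number $a\in(0,1)$, and weights $a_i>0$ with $\sum_{i=1}^Na_i=1$. Put
$$D=aA+(1-a)B,\qquad \mathbb F=VI(C,A)\cap VI(C,B)\cap\bigcap_{i=1}^NEP(F_i).$$
Given $u,x_1\in C$, consider the iteration
$$\begin{cases}F_i(u_n^i,y)+\dfrac1{r_n}\langle y-u_n^i,u_n^i-x_n\rangle\ge0,\quad\forall y\in C,\ i=1,\dots,N,\\[1mm] x_{n+1}=\alpha_nu+\beta_nP_C(I-\lambda_nD)x_n+\gamma_n\displaystyle\sum_{i=1}^Na_iu_n^i.\end{cases}\tag{1.1}$$
We always assume that $r_n,\lambda_n>0$, that $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, and that
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.$$
The starting point of this paper is the following result.

**Theorem 1.1** (Saechou and Kangtunyakarn [1, Theorem 3.1]). *Suppose that $\mathbb F\ne\emptyset$ and $\lambda_n\equiv\lambda\in(0,2\eta)$. Let $\beta_n,\gamma_n$ stay in a compact subset of $(0,1)$, let $r_n$ stay in a compact subset of $(0,\infty)$, and let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ have bounded variation. Then $x_n\to P_{\mathbb F}u$.*

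For Halpern iterations of strongly nonexpansive mappings and of resolvents with steps bounded below, variation conditions are known to be unnecessary [2, 3]. The substantial restrictions in Theorem 1.1 are therefore the common solution and the lower bound on the steps.

Without a common solution, the natural target is the weighted sum of the problems. Unanchored splitting methods with vanishing steps go back to Lions [4] and Passty [5]; see also [6, 7, 8]. For general monotone data, these works give weak convergence of averages of the iterates. Strong convergence is available for methods that carry auxiliary variables; see, for example, [9]. The sum can have solutions outside $\mathbb F$ even when $\mathbb F\neq\emptyset$ [10], so vanishing steps may change the limit of (1.1). The closest work known to us is the preprint [11] on thresholds for vanishing resolvent parameters in a viscosity scheme. For a linear block model, it identifies the scale $r_n^2$ and a limit that depends on a critical constant.

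Here we treat nonlinear, possibly inconsistent problems, without assuming that $\alpha_n/r_n^2$ has a limit. We work under the following condition.

**(V)** $\alpha_n\in(0,1)$, $\lambda_n=r_n$, and $\beta_n=b(1-\alpha_n)$ for a fixed $b\in(0,1)$. The sequences $r_n$ and $\varepsilon_n=\alpha_n/r_n$ tend to $0$ and have bounded variation.

Given a Kuhn–Tucker point and two side conditions, Theorem 3.1 decides for each problem and each such choice of parameters whether (1.1) converges, and identifies the limit. When $\alpha_n$ and $r_n^2$ are comparable in a weak sense, Theorem 3.2 also describes the nonconvergent orbits. Section 4 gives applications, and Section 5 shows that neither side condition can be deleted. We do not claim that (V) is necessary.

Several tools are borrowed. Averaging the monotonicity inequality is the method of [4, 5]. Convexity of the Kuhn–Tucker set is known from [12]. Bounded variation of the regularization parameter is the condition used for Tikhonov flows in [13]. The comparison in Theorem 3.2 adapts Bénilan's idea of testing an integral solution against a strong solution.

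## 2. Preliminaries

**Lemma 2.1** ([14, 15]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in H$, there is a unique $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The set $EP(F)$ is closed and convex, and equals $\{x\in C:F(y,x)\le0\ \forall y\in C\}$.*

**Lemma 2.2** ([16]; see also [1]). *The mapping $D$ is $\eta$-inverse strongly monotone. If $VI(C,A)\cap VI(C,B)$ is nonempty, it equals $VI(C,D)$.*

**Lemma 2.3** ([17, Lemma 3.1, Theorems 3.4 and 3.6]). *Let $\varphi$ be proper, convex and lower semicontinuous on $H$, let $\varphi(y_0)<\infty$, and let $f\in L^2(0,T;H)$. There is a unique $\zeta\in H^1(0,T;H)$ with $\zeta(0)=y_0$ and $f-\zeta'\in\partial\varphi(\zeta)$ a.e. The function $\varphi\circ\zeta$ is finite and continuous on $[0,T]$. Solutions for $f_1,f_2$ satisfy $\|\zeta_1(t)-\zeta_2(t)\|\le\int_0^t\|f_1-f_2\|$.*

By Picard iteration, a solution with the same regularity exists when $f$ is replaced by $\theta(t)(u-\zeta)$ with $\theta\in L^\infty(0,T)$.

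### The curve determined by the problem

Put $F_0(x,y)=\langle Dx,y-x\rangle$. This bifunction also satisfies (A1)–(A4). For $i=0,\dots,N$ and $x\in C$, let
$$M_ix=\{v\in H:F_i(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in C\},$$
and let $M_ix=\emptyset$ for $x\notin C$. Each $M_i$ is monotone, and $I+M_i$ is onto by Lemma 2.1. Hence $M_i$ is maximal monotone. Note that $M_0=D+N_C$, where $N_C$ is the normal cone.

Set $b_0=b$ and $b_i=(1-b)a_i$ for $i\ge1$. Give $H^{N+1}$ the inner product $\langle v,w\rangle=\sum_ib_i\langle v^i,w^i\rangle$, and identify $H$ with the diagonal. The projection of $v$ onto the diagonal is $\bar v=\sum_ib_iv^i$. Define
$$E=EP\Big(\sum_{i=0}^Nb_iF_i\Big),\qquad Z=\{(y,w)\in H\times H^{N+1}:\bar w=0,\ w^i\in M_iy\ \ \forall i\},$$
$$\varphi(y)=\inf\{\tfrac12\|w\|^2:(y,w)\in Z\},\qquad S=\{y:\varphi(y)<\infty\}.$$
Thus $E$ is the solution set of the weighted sum, and $S\subset E$ is the set of its *Kuhn–Tucker points*. The value $\varphi(y)$ measures how strongly the individual problems disagree at $y$.

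**Lemma 2.4.**

1. *$Z$ is closed and convex. The function $\varphi$ is convex and lower semicontinuous, and its defining infimum is attained on $S$.*
2. *If $\mathbb F\ne\emptyset$, then $\mathbb F=\bigcap_{i=0}^NM_i^{-1}0=\varphi^{-1}(0)$.*
3. *$S=E$ if $C$ has nonempty interior in its closed affine hull. In particular, $S=E$ if $\dim H<\infty$.*

*Proof.* If $\bar w=0$, then $\langle y,w\rangle=0$ for $y\in H$. By maximality, $(y,w)\in Z$ if and only if $\bar w=0$ and
$$\langle y,q\rangle+\langle p,w\rangle\le\langle p,q\rangle\quad\text{whenever }q^i\in M_ip^i\text{ for all }i.\tag{2.1}$$
These conditions define a weakly closed convex set. Part 1 follows by weak compactness of balls. Part 2 follows from Lemma 2.2.

For part 3, each $y\in E$ minimizes $\sum_ib_iF_i(y,\cdot)$ on $C$. The convex functions $F_i(y,\cdot)$ are continuous on the relative interior of $C$. The Moreau–Rockafellar sum rule, applied in the closed affine hull, gives $w^i\in M_iy$ with $\bar w=0$. ∎

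Assume $S\neq\emptyset$, and define
$$z(\kappa)=\operatorname*{argmin}_{y}\Big\{\varphi(y)+\frac\kappa2\|y-u\|^2\Big\}\quad(0<\kappa<\infty),\qquad z(\infty)=P_{\overline S}u,\qquad z(0)=P_{\operatorname{argmin}\varphi}u.$$
The point $z(0)$ is defined only if $\varphi$ has a minimizer, and an equation $z(0)=z$ includes that assertion. If $\mathbb F\ne\emptyset$, then $z(0)=P_{\mathbb F}u$.

Let $\sigma,\tau\ge0$ be not both zero. If $z=z(\sigma/\tau)\in S$, then
$$\sigma\langle u-z,y-z\rangle\le\tau\big(\varphi(y)-\varphi(z)\big),\qquad\forall y\in S.\tag{2.2}$$
Conversely, suppose $z\in S$ satisfies (2.2). Then $z=z(\sigma/\tau)$ if $\sigma>0$, and $z$ minimizes $\varphi$ if $\sigma=0$.

### The set determined by the parameters

Assume (V), and put $\rho_n=r_n^2$. A *window* $W$ is a nonempty finite interval of positive integers. For a sequence $c$, write $c(W)=\sum_{k\in W}c_k$.

A sequence of windows $W_j$ has *type* $(\sigma,\tau)\in[0,\infty)^2\setminus\{(0,0)\}$ if
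$$\min W_j\to\infty,\qquad\alpha(W_j)\to\sigma,\qquad\rho(W_j)\to\tau.$$
Let $\Gamma\subset[0,\infty]$ be the set of ratios $\sigma/\tau$ of all types that occur. If $\alpha_n/r_n^2\to\kappa$, then $\Gamma=\{\kappa\}$. The converse is false (Example 5.1).

A nonnegative sequence $c$ is *controlled* if there is a constant $K$ with $c(W)\le K(1+\alpha(W))$ for all windows $W$. For example, $\rho$ is controlled if $r_n^2=O(\alpha_n)$.

Fix a partition of a tail of $\mathbb N$ into consecutive windows $I_l$ with $1\le\alpha(I_l)+\rho(I_l)\le2$.

**Lemma 2.5.** *The set $\Gamma$ is nonempty. If $0\notin\Gamma$, then $\rho$ is controlled. If $\Gamma=\{0\}$, then $\rho$ is not controlled. If $\Gamma=\{\infty\}$, then $\rho(I_l)\to0$.*

*Proof.* Every subsequence of $\{I_l\}$ has a further subsequence with a type. This proves the first and last assertions. If $0\notin\Gamma$, it also gives $\inf_l\alpha(I_l)>0$, so $\rho$ is controlled. If $\Gamma=\{0\}$, then $\alpha(I_l)\to0$. For any $L$, a distant union $W$ of $L$ consecutive windows $I_l$ then has $\alpha(W)\le1$ and $\rho(W)\ge L-1$. ∎

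### Estimates for the iteration

Put $u_k^0=P_C(I-\lambda_kD)x_k$, $v_k^0=(x_k-u_k^0)/\lambda_k$, and $v_k^i=(x_k-u_k^i)/r_k$ for $i\ge1$. Whether or not (V) holds, $q\in M_ip$ implies
$$\langle u_k^i-p,v_k^i-q\rangle\ge\begin{cases}-\|x_k-u_k^0\|^2/(4\eta),&i=0,\\0,&i\ge1.\end{cases}\tag{2.3}$$
For $i\ge1$, this holds because $v_k^i\in M_iu_k^i$. For $i=0$, we have $v_k^0-Dx_k\in N_C(u_k^0)$, so the left side is at least
$$\langle u_k^0-p,Dx_k-Dp\rangle\ge\eta\|Dx_k-Dp\|^2-\|x_k-u_k^0\|\,\|Dx_k-Dp\|.$$
Passing to the limit in (2.3) and using maximality gives the following fact.

**(D)** If $\mathbb F\neq\emptyset$ and, along a subsequence, $x_k\rightharpoonup X$, $x_k-u_k^i\to0$ and $v_k^i\to0$ for all $i$, then $X\in\mathbb F$.

For the rest of this section, assume (V) and $S\ne\emptyset$. Then
$$x_{k+1}=\alpha_ku+(1-\alpha_k)\bar u_k,\qquad\bar u_k=x_k-r_k\bar v_k.$$
Write
$$d_k=\rho_k\|v_k\|^2,\qquad f_k(y)=\|x_k-y\|^2.$$
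An *orbit on $W$* is any solution of (1.1) for $k\in W$, including its final point.

**Lemma 2.6.** *If $y\in S$ and $r_k\le2\eta$, then*
$$f_{k+1}(y)\le(1-\alpha_k)f_k(y)+\alpha_k\|u-y\|^2+2\rho_k\varphi(y).\tag{2.4}$$
*Uniformly for $x_k$ and $y$ in bounded sets, we have*
$$f_{k+1}(y)-f_k(y)=-2r_k\langle x_k-y,\bar v_k\rangle+O(\alpha_k+d_k),\qquad y\in H,\tag{2.5}$$
$$f_{k+1}(y)-f_k(y)\le2\alpha_k\langle u-x_k,x_k-y\rangle+2\rho_k\varphi(y)-d_k+\delta_k(\alpha_k+d_k),\qquad y\in S,\tag{2.6}$$
*where $\delta_k=K(\sqrt{\alpha_k}+r_k)\to0$. For $y\in S$ and uniformly bounded orbits on sufficiently distant windows,*
$$d(W)+\sum_{k\in W}|f_{k+1}(y)-f_k(y)|\le K_y\big(1+\alpha(W)+\varphi(y)\rho(W)\big).\tag{2.7}$$

*Proof.* Summing (2.3) with weights $b_i$ gives
$$\langle x_k-r_kv_k-p,v_k-q\rangle\ge-\frac{d_k}{4\eta}\quad\text{whenever }q^i\in M_ip^i\text{ for all }i.\tag{2.8}$$
For $(p,q)=(y,w)\in Z$, this reads
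$$\langle x_k-y,\bar v_k\rangle\ge r_k\langle v_k,v_k-w\rangle-\frac{d_k}{4\eta}.\tag{2.9}$$
Choose $w$ with $\|w\|^2=2\varphi(y)$. Since $\|\bar v_k\|\le\|v_k-w\|$, we obtain
$$\begin{aligned}\|\bar u_k-y\|^2&=f_k(y)-2r_k\langle x_k-y,\bar v_k\rangle+\rho_k\|\bar v_k\|^2\\&\le f_k(y)+2\rho_k\varphi(y)-\Big(1-\frac{r_k}{2\eta}\Big)d_k.\end{aligned}$$
Convexity of the squared norm gives (2.4). Next, $\|\bar u_k-x_k\|^2\le d_k$ and $2\alpha_k\sqrt{d_k}\le\sqrt{\alpha_k}(\alpha_k+d_k)$. Expanding $x_{k+1}=\bar u_k+\alpha_k(u-\bar u_k)$ therefore gives
$$f_{k+1}(y)=\|\bar u_k-y\|^2+2\alpha_k\langle u-x_k,x_k-y\rangle+O\big(\sqrt{\alpha_k}(\alpha_k+d_k)\big).$$
This proves (2.5) and (2.6).

Finally, put $\Delta_k=f_{k+1}(y)-f_k(y)$. For large $k$, (2.6) gives $\Delta_k+d_k/2\le Q_k:=K\alpha_k+2\rho_k\varphi(y)$. Hence $d_k/2\le Q_k-\Delta_k$ and $|\Delta_k|\le2Q_k-\Delta_k$. Summation proves (2.7). ∎

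The *$c$-average* of $x_k$ on $W$ is $c(W)^{-1}\sum_{k\in W}c_kx_k$. For a positive sequence $\omega$, put
$$[\omega]_W=\max_{k\in W}\omega_k+\sum_{k\in W}|\omega_{k+1}-\omega_k|.$$

**Lemma 2.7.** *Consider uniformly bounded orbits on windows $W_j$, where $\min W_j\to\infty$ and $\alpha(W_j)+\rho(W_j)$ is bounded.*

1. *If $\rho(W_j)\to\tau>0$ and the $\rho$-averages of $x_k$ converge weakly to $X$, then $X\in S$ and $2\tau\varphi(X)\le\liminf_jd(W_j)$.*
2. *Assume that $S=E$ or $\alpha_n=O(\rho_n)$. Suppose that $d(W_j)=O(\alpha(W_j))$ and $[\varepsilon]_{W_j}=o(\alpha(W_j))$; both hold if $\alpha(W_j)\to\sigma>0$. If the $\alpha$-averages of $x_k$ converge weakly to $Y$, then $Y\in S$.*

*Proof.* By (2.7), $d(W_j)$ is bounded. By (V), $[r]_{W_j}$ and $[\varepsilon]_{W_j}$ tend to $0$. Take $(c,\omega)=(\rho,r)$ in part 1 and $(c,\omega)=(\alpha,\varepsilon)$ in part 2. In both cases $c_k=\omega_kr_k$ and $[\omega]_{W_j}=o(c(W_j))$. Multiply (2.5) by $\omega_k$ and sum by parts to get
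$$\sum_{k\in W_j}c_k\langle x_k-y,\bar v_k\rangle=O([\omega]_{W_j})=o(c(W_j)),\qquad\forall y\in H.\tag{2.10}$$

Suppose first that the $c$-averages of $\|v_k\|^2$ are bounded. This is true in part 1, and in part 2 if $\alpha_n=O(\rho_n)$. Let $(X,V)$ be a weak cluster point of the $c$-averages of $(x_k,v_k)$. Subtracting two instances of (2.10) gives $\bar V=0$. For $r_k\le2\eta$, (2.8) implies
$$\langle x_k,\bar v_k\rangle-\langle x_k,q\rangle-\langle p,v_k\rangle+\langle p,q\rangle\ge\frac{r_k}2\|v_k\|^2-r_k\langle v_k,q\rangle\ge-\frac{r_k}2\|q\|^2.$$
Average this inequality and use (2.10) with $y=0$. The limit is (2.1) for $(X,V)$, so $(X,V)\in Z$. In part 1, work along a subsequence realizing $\liminf d(W_j)$. Jensen's inequality then gives $2\varphi(X)\le\|V\|^2\le\tau^{-1}\liminf d(W_j)$.

It remains to prove part 2 when $S=E$. The $\alpha$-average of $d_k$ is at most $(\max_{W_j}\alpha_k)\,d(W_j)/\alpha(W_j)$, which tends to $0$. Thus the $\alpha$-averages of each $u_k^i$ also converge weakly to $Y$. For $y\in C$ and $r_k\le4\eta$,
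$$F_i(y,u_k^i)\le\langle v_k^i,x_k-y\rangle.$$
For $i\geq1$, this follows from (A2) and $v_k^i\in M_iu_k^i$. For $i=0$, it follows from (2.3) with $(p,q)=(y,Dy)$. Sum with weights $b_i$ and average. By (A4) and (2.10), $\sum_ib_iF_i(y,Y)\le0$. Lemma 2.1 gives $Y\in E=S$. ∎

## 3. Main Results

Part (a) of the next theorem contains Theorem 1.1. Its proof is standard (compare [2, 3]) and is included for completeness. The new statement is part (b).

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1).*

**(a)** *Suppose that $\mathbb F\neq\emptyset$ and, for some $c>0$, that $\beta_n,\gamma_n,r_n\ge c$ and $c\le\lambda_n\le2\eta-c$. Then $x_n\to P_{\mathbb F}u$.*

**(b)** *Suppose that (V) holds, that $S\ne\emptyset$, and that*

- *(H1) $\mathbb F\ne\emptyset$, or $\{r_n^2\}$ is controlled;*
- *(H2) $S=E$, or $\alpha_n=O(r_n^2)$.*

*Then $\{x_n\}$ is bounded and, for every $z\in H$,*
$$x_n\to z\ \text{ strongly}\quad\Longleftrightarrow\quad z(\kappa)=z\ \text{ for all }\kappa\in\Gamma.\tag{3.1}$$

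*Proof of (a).* Put $z=P_{\mathbb F}u$ and $s_n=\|x_n-z\|^2$. Inequality (2.3) with $(p,q)=(z,0)$ gives
$$\|u_n^i-z\|^2\le s_n-\frac c{2\eta}\|x_n-u_n^i\|^2,\qquad i=0,\dots,N.$$
Hence $\{x_n\}$ is bounded and, for some $c'>0$,
$$s_{n+1}\le(1-\alpha_n)s_n+G_n,\qquad G_n=2\alpha_n\langle u-z,x_{n+1}-z\rangle-c'\sum_i\|x_n-u_n^i\|^2.$$
Suppose that $G_n>\delta\alpha_n$ along a subsequence, for some $\delta>0$. Along it, $x_n-u_n^i$, $v_n^i$ and $x_{n+1}-x_n$ tend to $0$. By (D), a weak cluster point $X$ lies in $\mathbb F$. It satisfies $2\langle u-z,X-z\rangle\ge\delta$, which is impossible. So for each $\delta>0$ we eventually have $s_{n+1}-\delta\le(1-\alpha_n)(s_n-\delta)$, and $s_n\to0$.

*Proof of (b).* The proof has five steps. Steps 2–4 prove sufficiency, and Step 5 proves necessity.

**Step 1. The sequence is bounded.** By (H1), there is $y\in S$ for which $\{\rho_k\varphi(y)\}$ is controlled. Cut a tail of $\mathbb N$ into windows with $1\le\alpha(W)\le2$. By (2.4), the value of $f_k(y)$ after such a window is at most $e^{-1}$ times its initial value plus a fixed constant. Inside the window it exceeds its initial value by at most that constant. Thus $\{x_n\}$ is bounded. After enlarging $K_y$, (2.7) holds for this orbit on all windows.

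In Steps 2–4, assume that $z(\kappa)=z$ for all $\kappa\in\Gamma$. Then $z\in S$. This is clear if $\Gamma$ contains a finite number. If $\Gamma=\{\infty\}$, then (H2) forces $S=E$, which is closed. Consequently (2.2) holds for every type that occurs. With $s_k=f_k(z)$, (2.6) gives
$$s_{k+1}\le(1-\alpha_k)s_k+G_k,\tag{3.2}$$
where now
$$G_k=2\alpha_k\langle u-z,x_k-z\rangle+2\rho_k\varphi(z)-d_k+\delta_k(\alpha_k+d_k).$$
Let $g_l$ be the maximum of $0$ and the numbers $G(W)$ over windows $W\subset I_l$.

**Step 2. We show that $g_l\to0$.** Otherwise there are $\delta>0$ and windows $W_j\subset I_{l_j}$, with $l_j\to\infty$, such that $G(W_j)\ge\delta$. By (2.7), the last term of $G_k$ contributes $o(1)$ to $G(W_j)$. We may assume that $\alpha(W_j)+\rho(W_j)\to\mu\le2$. Since $G(W_j)\ge\delta$, we have $\mu>0$.

Fix $L\in\mathbb N$. Split $W_j$ into consecutive windows $W_j^1,\dots,W_j^L$ on which the sums of $\alpha_k+\rho_k$ tend to $\mu/L$. Pass to a subsequence so that $\{W_j^i\}_j$ has a type $(\sigma_i,\tau_i)$, and its $\alpha$-averages and $\rho$-averages converge weakly to $Y_i$ and $X_i$. Lemma 2.7 and (2.2) give the following bounds on $\limsup_jG(W_j^i)$.

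- If $\tau_i=0$, it is at most $2\sigma_i\langle u-z,Y_i-z\rangle\le0$.
- If $\sigma_i=0$, it is at most $2\tau_i(\varphi(z)-\varphi(X_i))\le0$.
- Otherwise $X_i,Y_i\in S$, and it is at most
$$2\sigma_i\langle u-z,Y_i-z\rangle+2\tau_i(\varphi(z)-\varphi(X_i))\le2\sigma_i\langle u-z,Y_i-X_i\rangle.$$

Let $\Lambda$ be the closed linear span of $S-S$, and let $\epsilon>0$. Since $S-S$ is convex and symmetric, there is $h=t(y-y')$, with $t\ge0$ and $y,y'\in S$, such that $\|h-P_\Lambda(u-z)\|\le\epsilon$. Up to an additive constant,
$$2\langle h,x_k\rangle=t\big(f_k(y')-f_k(y)\big).$$
By (2.7), the variation of $\langle h,x_k\rangle$ on any $I_l$ is at most a constant $K_h$.

In the third case above, $Y_i-X_i\in\Lambda$. Also, $\langle h,Y_i-X_i\rangle$ is at most the lower limit of the variation of $\langle h,x_k\rangle$ on $W_j^i$. Let $R$ be the diameter of the orbit. Since $\sigma_i\le2/L$, summing over $i$ gives
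$$\delta\le4R\epsilon+\frac{4K_h}L.$$
The vector $h$ does not depend on $L$. Letting $L\to\infty$ and then $\epsilon\to0$ gives a contradiction.

**Step 3. A sharper estimate when $\rho$ is not controlled.** In this case $\mathbb F\ne\emptyset$ by (H1), and $0\in\Gamma$ by Lemma 2.5. Hence $z=P_{\mathbb F}u$ and $\varphi(z)=0$. For large $k$,
$$G_k\le\alpha_k\big(2\langle u-z,x_k-z\rangle+\delta_k\big).\tag{3.3}$$

Let $H_0$ be the closed linear span of the orbit, which is separable. Choose $y_1=z,y_2,\ldots\in\mathbb F$ whose projections onto $H_0$ are dense in $P_{H_0}\mathbb F$. Choose positive numbers $L_k\to\infty$ with $\sum_kL_k|\varepsilon_{k+1}-\varepsilon_k|<\infty$. By (2.7) and $\varphi(y_i)=0$, the sequence
$$\nu_k=\alpha_k+d_k+L_k|\varepsilon_{k+1}-\varepsilon_k|+\sum_{i\ge1}\frac{|f_{k+1}(y_i)-f_k(y_i)|}{2^iK_{y_i}}$$
is controlled. Put $J_l=I_{l-1}\cup I_l\cup I_{l+1}$. We claim that
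$$g_l=o(\nu(J_l)).\tag{3.4}$$

Suppose not. Along a subsequence there are windows $W_l\subset I_l$ with $G(W_l)\ge\delta\nu(J_l)$, where $\delta>0$. Step 2 gives $\nu(J_l)\to0$, and (3.3) gives $\nu(J_l)=O(\alpha(W_l))$. We may assume that the $\alpha$-averages on $W_l$ converge weakly to a point $Y$. By (3.3),
$$2\langle u-z,Y-z\rangle\ge\delta.\tag{3.5}$$
Since $\alpha_k+\rho_k=o(r_k)$, we have $r(I_l)\to\infty$. Since $\min_{I_l}\varepsilon_k\le\alpha(I_l)/r(I_l)$, it follows that
$$[\varepsilon]_{W_l}\le\frac{\alpha(I_l)}{r(I_l)}+2\sum_{k\in I_l}|\varepsilon_{k+1}-\varepsilon_k|=o(\nu(J_l))=o(\alpha(W_l)).$$
Also $d(W_l)\le\nu(J_l)=O(\alpha(W_l))$. Lemma 2.7 gives $Y\in S$.

We now show that $Y\in\mathbb F$. We have $\rho(I_{l\pm1})\ge1-o(1)$ and $d(J_l)\to0$. So there are indices $k_l^\pm\in I_{l\pm1}$ with $v_{k_l^\pm}\to0$. By (D), we may assume that $x_{k_l^\pm}\rightharpoonup X^\pm\in\mathbb F\cap H_0$. Because $\nu(J_l)\to0$,
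$$f_{k_l^+}(y)-f_{k_l^-}(y)\to0\tag{3.6}$$
for each $y=y_i$. Subtracting the case $y=z$ gives $\langle X^+-X^-,y_i-z\rangle=0$. By density, the same holds with any point of $\mathbb F$ in place of $y_i$. Taking the points $X^+$ and $X^-$ shows that $X^+=X^-=:X$. Hence (3.6) holds for every $y\in H$.

Let $(y,w)\in Z$. By (2.5) and (2.9),
$$f_{k+1}(y)-f_k(y)\le K(\alpha_k+d_k)+2\|w\|r_k\sqrt{d_k}.$$
By the Cauchy–Schwarz inequality, the sum of the right side over $J_l$ tends to $0$. So the upward variation of $f_k(y)$ on $J_l$ tends to $0$. Together with (3.6), this yields
$$\max_{k\in I_l}|f_k(y)-f_{k_l^-}(y)|\to0,\qquad\forall y\in S.$$
Subtract the case $y=z$ and average over $W_l$. We obtain $\langle Y-X,y-z\rangle=0$ for all $y\in S$. Both $X$ and $Y$ lie in $S$, so $Y=X\in\mathbb F$. Since $z=P_{\mathbb F}u$, this contradicts (3.5) and proves (3.4).

**Step 4. We show that $x_n\to z$.** Let $m=\min I_l$ and $n\in I_l$. Iterating (3.2) gives
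$$s_{n+1}\le e^{-\alpha([m,n])}s_m+\sum_{k=m}^n\pi_kG_k,\qquad\pi_k=\prod_{i=k+1}^n(1-\alpha_i).$$
The weights $\pi_k$ increase to $\pi_n=1$. The last sum is therefore a convex combination of the sums $G([k,n])$, and is at most $g_l$.

Group the windows $I_l$ into consecutive blocks whose $\alpha$-sums lie in $[1,3]$. The sum of $g_l$ over a block tends to $0$. If $\rho$ is controlled, this follows from Step 2, because a block contains a bounded number of windows $I_l$. Otherwise it follows from (3.4), because the sum of $\nu(J_l)$ over a block is bounded.

If $s$ is the value of $s_k$ at the start of a block, then $s_k\le s+o(1)$ inside the block, and $s_k\le e^{-1}s+o(1)$ at the start of the next one. Hence $s_n\to0$.

**Step 5. Necessity.** Suppose that $x_n\to z$, and let $W_j$ have type $(\sigma,\tau)$. All averages on $W_j$ converge to $z$. By Lemma 2.7, $z\in S$ and $\liminf d(W_j)\ge2\tau\varphi(z)$. Summing (2.6) over $W_j$ and passing to the limit gives (2.2).

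Thus $z=z(\kappa)$ for every nonzero $\kappa\in\Gamma$, and $z$ minimizes $\varphi$ if $0\in\Gamma$. This deduction does not use (H1).

If $\Gamma$ contains both $0$ and a nonzero value, apply (2.2) for the latter with $y\in\operatorname{argmin}\varphi$. It gives $\langle u-z,y-z\rangle\le0$, so $z=z(0)$. If $\Gamma=\{0\}$, then Lemma 2.5 and (H1) give $\mathbb F\ne\emptyset$. So $z(0)$ exists, and $x_n\to z(0)$ by Steps 2–4. ∎

The next theorem describes the orbit whether or not it converges. We write $\operatorname{prox}_{\rho\varphi}x$ for the minimizer of $\rho\varphi(y)+\frac12\|y-x\|^2$.

**Theorem 3.2.** *Suppose that (V) holds, $S\ne\emptyset$, $\{r_n^2\}$ is controlled, and $\alpha_n=O(r_n^2)$. For any $\xi_1\in H$, define*
$$\xi_{n+1}=\operatorname{prox}_{r_n^2\varphi}\big(\alpha_nu+(1-\alpha_n)\xi_n\big).\tag{3.7}$$
*Then $\|x_n-\xi_n\|\to0$. Moreover, $\{x_n\}$ is relatively compact in norm and $\operatorname{dist}(x_n,S)\to0$.*

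*Proof.* **Step 1. Estimates for (3.7).** Put $\hat\xi_k=\alpha_ku+(1-\alpha_k)\xi_k$ and $d_k'=2\rho_k\varphi(\xi_{k+1})+\|\xi_{k+1}-\hat\xi_k\|^2$. The proximal inequality is
$$\|\xi_{k+1}-y\|^2\le\|\hat\xi_k-y\|^2+2\rho_k\varphi(y)-d_k',\qquad y\in S.$$
Hence (2.4), (2.6) and (2.7) hold for (3.7), with $d'$ in place of $d$. In particular, $\{\xi_n\}$ is bounded.

Lemma 2.7(1) also holds for (3.7). Indeed, boundedness of $d'(W_j)$ gives $\sum_{W_j}\rho_k\|\xi_{k+1}-\xi_k\|^2\to0$. So the $\rho$-averages of $\xi_k$ and $\xi_{k+1}$ have the same weak limit, and Jensen's inequality and weak lower semicontinuity apply. Finally, an orbit of (3.7) that starts in $S$ stays in $S$. Weak limits of its $\alpha$-averages therefore lie in $\overline S$.

**Step 2. Restarting.** Fix $y_0\in S$, $T>0$ and indices $n_j\to\infty$. Since $\sum\rho_k=\infty$ and $\rho_k\to0$, there are windows $W_j=[m_j,n_j-1]$ with $m_j\to\infty$, $\rho(W_j)\le T$ and $\rho(W_j)\to T$.

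Restart (1.1) and (3.7) from $y_0$ at time $m_j$. Call the resulting orbits $x_k^j$ and $\xi_k^j$. They are uniformly bounded by (2.4). For $r_k\le2\eta$, the $k$th step of either recursion is $(1-\alpha_k)$-Lipschitz. Since $\rho$ is controlled,
$$\limsup_j\big(\|x_{n_j}-x_{n_j}^j\|+\|\xi_{n_j}-\xi_{n_j}^j\|\big)\le Ke^{-T/K},\tag{3.8}$$
with $K$ independent of $T$ and of $\{n_j\}$.

Put $t_k=\sum_{i=m_j}^{k-1}\rho_i$. On $[t_k,t_{k+1})$, for $k\in W_j$, define
$$x^j(t)=x_k^j,\qquad\theta^j(t)=\alpha_k/\rho_k.$$
On the rest of $[0,T]$, use the values $y_0$ and $0$. Pass to a subsequence such that $\theta^j\to\theta$ weak-star in $L^\infty(0,T)$ and $x^j\rightharpoonup X$ in $L^2(0,T;H)$. From now on, $d$ refers to the restarted orbits.

**Step 3. We show that**
$$2\int_0^T\varphi(X)\,dt\le\liminf_jd(W_j),\qquad\theta^jx^j\rightharpoonup\theta X\ \text{ in }L^2(0,T;H).\tag{3.9}$$
For an interval $J\subset[0,T]$ of positive length, let $X_J$ be the mean of $X$ on $J$. Apply Lemma 2.7(1) to the indices with $[t_k,t_{k+1})\subset J$. Summing over a dyadic partition gives
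$$2\sum_J|J|\varphi(X_J)\le\liminf_jd(W_j).$$
Refine the partition and use lower semicontinuity and Fatou's lemma. This proves the first assertion. In particular, $X(t)\in S$ a.e.

For the second assertion, it suffices to prove
$$\int_J\theta^j\langle h,x^j-y_0\rangle\,dt\to\int_J\theta\langle h,X-y_0\rangle\,dt$$
for all intervals $J$, when $h\in S-S$ and when $h\perp S-S$.

If $h\in S-S$, the functions $\langle h,x^j\rangle$ have uniformly bounded variation by (2.7). By Helly's theorem and their weak convergence, they converge in $L^1$ to $\langle h,X\rangle$, and the claim follows. If $h\perp S-S$, the right side is zero. The left side tends to zero by boundedness when $\int_J\theta=0$, and by Lemma 2.7(2) when $\int_J\theta>0$. This proves (3.9).

**Step 4. Comparison with a gradient flow.** By Lemma 2.3, let $\zeta$ solve
$$\theta(t)(u-\zeta)-\zeta'\in\partial\varphi(\zeta),\qquad\zeta(0)=y_0.\tag{3.10}$$
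Apply (2.6) to $x_k^j$ with $y=\zeta(t_{k+1})$. Use $\langle u-x,x-y\rangle\le\langle u-y,x-y\rangle$ and
$$\|x_k^j-\zeta(t_{k+1})\|^2=\|x_k^j-\zeta(t_k)\|^2-2\int_{t_k}^{t_{k+1}}\langle\zeta',x^j-\zeta\rangle\,dt.$$
Sum over $W_j$. Since $\zeta$ and $\varphi\circ\zeta$ are uniformly continuous,
$$\|x_{n_j}^j-\zeta(T)\|^2\le2\int_0^T\Big(\langle\theta^j(u-\zeta)-\zeta',x^j-\zeta\rangle+\varphi(\zeta)\Big)dt-d(W_j)+o(1).$$
By (3.9) and (3.10),
$$\limsup_j\|x_{n_j}^j-\zeta(T)\|^2\le2\int_0^T\Big(\langle\theta(u-\zeta)-\zeta',X-\zeta\rangle+\varphi(\zeta)-\varphi(X)\Big)dt\le0.$$

By Step 1, the argument of Steps 3 and 4 also applies to $\xi_k^j$, with the same $\theta$ and $\zeta$. Along a further subsequence, both restarted orbits therefore have final points converging to $\zeta(T)$.

Since $T$ and $\{n_j\}$ were arbitrary, (3.8) gives $\|x_n-\xi_n\|\to0$. It also shows that $\{x_n\}$ has no uniformly separated subsequence, so the orbit is relatively compact. Finally, $\xi_n\in S$ for $n\ge2$. ∎

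We can now say exactly when the conclusion of Theorem 1.1 survives under (V) and (H2).

**Corollary 3.3.** *Suppose that $\mathbb F\ne\emptyset$ and that (V) and (H2) hold. Then $x_n\to P_{\mathbb F}u$ if and only if $\Gamma=\{0\}$ or $P_{\overline S}u\in\mathbb F$.*

*Proof.* Put $z=P_{\mathbb F}u=z(0)$. If $P_{\overline S}u\in\mathbb F$, then $z(\kappa)=z$ for all $\kappa$. So either condition is sufficient by Theorem 3.1.

Conversely, suppose that $x_n\to z$ and that $\Gamma$ contains some $\kappa>0$. Then $z(\kappa)=z$. If $\kappa=\infty$, we are done. Otherwise, let $y\in S$ and $0<t\le1$. Convexity of $Z$ and $(z,0)\in Z$ give $\varphi(z+t(y-z))\le t^2\varphi(y)$. By (2.2), $\kappa\langle u-z,y-z\rangle\le t\varphi(y)$. Letting $t\to0$ gives $z=P_{\overline S}u$. ∎

**Corollary 3.4.** *For parameters satisfying (V), the following are equivalent.*

1. *The iteration converges strongly for all data with $S=E\ne\emptyset$.*
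2. *It converges for all data with $C\subset\mathbb R^3$ compact and $E\neq\emptyset$.*
3. *$\Gamma$ consists of a single point of $(0,\infty]$.*

*Proof.* Lemma 2.5 and Theorem 3.1 show that 3 implies 1. Lemma 2.4 shows that 1 implies 2. If 2 holds, Example 5.1 below forces $\Gamma$ to be a single point, and Example 5.2 excludes $\Gamma=\{0\}$. ∎

## 4. Application

### 4.1. Fixed points of strictly pseudo-contractive mappings

A mapping $T:C\to C$ is strictly pseudo-contractive with constant $k\in[0,1)$ exactly when $I-T$ is $\frac{1-k}2$-inverse strongly monotone.

**Theorem 4.1.** *Let $T_1,T_2:C\to C$ be strictly pseudo-contractive, and take $A=I-T_1$ and $B=I-T_2$ in (1.1). Assume (V), (H2) and*
$$\Omega=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)\cap\bigcap_{i=1}^NEP(F_i)\ne\emptyset.$$
*Then $x_n\to P_\Omega u$ if and only if $\Gamma=\{0\}$ or $P_{\overline S}u\in\Omega$.*

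*Proof.* Testing the variational inequality at $y=T_ix$ gives $VI(C,I-T_i)=\operatorname{Fix}(T_i)$. Hence $\Omega=\mathbb F$, and Corollary 3.3 applies. ∎

### 4.2. Constrained convex optimization

Let $f,g:H\to\mathbb R$ be convex and differentiable, with inverse strongly monotone gradients. Let $h_1,\dots,h_N:C\to\mathbb R$ be convex and lower semicontinuous. Put $h_0=af+(1-a)g$ and $\Psi=\sum_{i=0}^Nb_ih_i$. The next result needs neither a common minimizer nor a limit of $\alpha_n/r_n^2$.

**Theorem 4.2.** *Take $A=\nabla f$, $B=\nabla g$ and $F_i(x,y)=h_i(y)-h_i(x)$ for $i\ge1$. Assume that (V) holds and $\{r_n^2\}$ is controlled. Assume also that $S\ne\emptyset$, which holds if $\Psi$ has a minimizer on $C$ and $C$ has nonempty interior in its closed affine hull. Then $\{x_n\}$ converges strongly to the minimizer of $\Psi$ on $C$ nearest to $u$.*

*Proof.* By the first-order optimality condition, $E=\operatorname{argmin}_C\Psi$. The stated sufficient condition for $S\neq\emptyset$ therefore follows from Lemma 2.4. Each $M_i$ is the subdifferential of $h_i$ restricted to $C$.

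Let $(z,w)\in Z$ and $y\in E$. The inequalities $h_i(y)\ge h_i(z)+\langle w^i,y-z\rangle$ have weighted sum $\Psi(y)\ge\Psi(z)$, which is an equality. So each of them is an equality, and $(y,w)\in Z$. Thus $S=E$ and $\varphi$ is constant on $E$. Consequently $z(\kappa)=P_Eu$ for every $\kappa$, and Theorem 3.1 applies. ∎

## 5. Examples

In all three examples, (V) holds, $N=2$, $a_1=a_2=\frac12$ and $F_2=-F_1$. Opposite skew bifunctions were used in [10] to separate $E$ from $\mathbb F$.

**Example 5.1** (an injective curve). Write points of $\mathbb R^3$ as $(p,s)\in\mathbb R^2\times\mathbb R$, and let $Q$ be the rotation of $\mathbb R^2$ through a right angle. Take
$$C=\{(p,s):|p|\le1,\ |s|\le1\},\qquad F_1\big((p,s),(p',s')\big)=\langle Qp,p'-p\rangle,$$
with $A=B=0$ and $u=(1,0,0)$. The operators $M_1,M_2$ are $\pm(Qp,0)+N_C(p,s)$, and $(Qp,0)$ is orthogonal to $N_C(p,s)$. Hence $\mathbb F=\{0\}\times[-1,1]$, $S=E=C$, and
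$$\varphi(p,s)=\frac{1-b}2|p|^2\ \text{ on }C,\qquad z(\kappa)=\frac{\kappa}{\kappa+1-b}\,u,\qquad z(\infty)=u.$$
The curve is injective. By Theorem 3.1, the iteration converges exactly when $\Gamma$ is a single point.

For instance, let $r_n=(n+3)^{-1/2}$ and $\alpha_n=\theta(\log n)r_n^2$, with $\theta$ as in Table 1. Then $|\varepsilon_{n+1}-\varepsilon_n|=O(n^{-3/2}\log n)$, so (V) holds. By Riemann sums, $\Gamma$ consists of the limits of the means of $\theta$ over distant intervals of fixed positive length. In none of the three cases does $\alpha_n/r_n^2$ converge.

TABLE 1. Behavior of the iteration in Example 5.1

| $\theta(t)$ | $\Gamma$ | $\{x_n\}$ |
|---|---|---|
| $(1+t\sin^2t)^{-1}$ | $\{0\}$ | converges to $P_{\mathbb F}u=0$ |
| $2+\sin(t^2)$ | $\{2\}$ | converges to $2u/(3-b)\notin\mathbb F$ |
| $2+\sin t$ | $(1,3)$ | does not converge |

**Example 5.2** ((H1) cannot be deleted). Take any parameters with $\Gamma=\{0\}$. Keep $C,F_1,u$ from Example 5.1, and let $x_1=u$. Define
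$$C_j=\{(p,s)\in C:p_1\ge1-4^{-j}(2+(-1)^js)\},\qquad j\ge1.$$
These closed convex sets decrease to $\{(1,0)\}\times[-1,1]$. On $C_j$, the function $|p|$ has a unique minimizer, and its last coordinate is $(-1)^j$.

For $e=(e_j)$ with $e_j\ge0$ and $\sum_je_j\le1$, take
$$A=B=\sum_je_j(I-P_{C_j}).$$
This mapping is $1$-inverse strongly monotone. Put $C_e=C\cap\bigcap_{e_j>0}C_j$. Then $D=0$ on $C_e$, and for $y\in C_e$,
$$\langle Dx,x-y\rangle\ge\sum_je_j\operatorname{dist}(x,C_j)^2.$$
It follows, as in Example 5.1, that $S=E=C_e$ and $\varphi=\frac{1-b}2|p|^2$ on $C_e$. In particular, (H2) holds and $z(0)$ exists.

Suppose that the iteration converges for every such $e$. If exactly $e_1,\dots,e_k$ are positive, the limit minimizes $\varphi$, by the part of Step 5 of Theorem 3.1 that does not use (H1). So the last coordinate $s_n$ of $x_n$ tends to $(-1)^k$. Choose $n_k>n_{k-1}$ with
$$(-1)^ks_{n_k}>\tfrac12.$$
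Each iterate depends continuously on $e\in\ell^1$. This inequality therefore persists when $\sum_{j>k}e_j$ is small enough. Choose $e_1,n_1,e_2,n_2,\dots$ in turn, with the $e_j>0$ small enough to meet all these tail bounds. For the resulting $e$, the inequality holds for every $k$, which is a contradiction. Thus the iteration diverges for some $e$.

**Example 5.3** ((H2) cannot be deleted). Take any parameters with $\Gamma=\{\infty\}$. Define $\Theta_1=0$ and $\Theta_{n+1}=(1-\alpha_n)\Theta_n+\rho_n$. Since $\rho(I_l)\to0$ and $\alpha(I_l)\ge1-o(1)$, we have $\Theta_n\to0$.

We will choose $m_j\ge1$ and $0<e_j\le e_{j-1}/2$, where $e_0=1$. In $H=\mathbb R\times\ell^2$, put
$$C=[-1,1]\times\{y:|y_j|\le e_j/m_j\ \ \forall j\},\qquad\ell(y)=\sum_{j\ge1}m_jy_j,$$
$$F_1\big((s,y),(s',y')\big)=s\ell(y')-s'\ell(y).$$
Take $A=B=0$ and $u=x_1=(1,0)$. The set $C$ is compact and convex, $F_1$ and $F_2$ are continuous and satisfy (A1)–(A4), and $0\in\mathbb F$. So (H1) holds.

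Let $\psi(t)=\sum_{j\ge1}\min\{e_j,m_j^2t\}\le1$ for $t\geq0$. For $s\in[0,1]$ and $r>0$, let $\hat s\in[0,s]$ solve $\hat s+r\psi(r\hat s)=s$, and put $y_j=\min\{e_j/m_j,\ r\hat sm_j\}$. The resolvents of $F_1$ and $F_2$ at $(s,0)$ are $(\hat s,-y)$ and $(\hat s,y)$. Indeed, $\ell(y)=\psi(r\hat s)$, so the resolvent inequality for $F_1$ reduces to
$$\sum_j(y_j'+y_j)(\hat sm_j-y_j/r)\ge0,$$
in which every term is nonnegative. The case of $F_2$ is symmetric. Hence $x_n=(s_n,0)$ with $s_n\in[0,1]$ and
$$s_{n+1}=\alpha_n+(1-\alpha_n)\big(s_n-(1-b)r_n\psi(r_n\hat s_n)\big).\tag{5.1}$$
For every $k$, this implies
$$1-s_n\le\Theta_n\sum_{j<k}m_j^2+2e_k\sum_{i<n}r_i.\tag{5.2}$$

Suppose $e_j,m_j$ have been chosen for $j<k$. Choose $n_k\geq k$ and then $e_k$ so that both terms on the right of (5.2) are at most $1/8$ at $n=n_k$. Then $s_{n_k}\ge3/4$, whatever the later choices are.

Put $c=(1-b)e_k/4$. Since $\alpha_n=o(r_n)$ and $\sum r_n=\infty$, there is a window $W$ beyond $n_k$ with $c\,r(W)>1$ on which $r_n\le1/4$ and $\alpha_n\le cr_n$. Choose $m_k\ge1$ with $m_k^2r_n\ge4e_k$ on $W$. If $s_n\ge1/2$ throughout $W$, then $\hat s_n\ge1/4$ and $\psi(r_n\hat s_n)\ge e_k$ there. By (5.1), $s_{n+1}\le s_n-cr_n$ on $W$, which is impossible for a sequence in $[0,1]$.

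Therefore $\liminf s_n\le1/2$ and $\limsup s_n\ge3/4$, and the iteration diverges.

**Conclusion**

1. Under (V), (H1), (H2) and $S\ne\emptyset$, criterion (3.1) decides the convergence of (1.1) for each problem and identifies the limit.
2. In Examples 5.2 and 5.3, the right side of (3.1) holds for some $z$, but the iteration diverges. So neither (H1) nor (H2) can be deleted.
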